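# When Does Inlier Likelihood Certify That a Variational Autoencoder Rejects Outliers?

Claude

*Autonomous unpublished manuscript*

## Abstract

It has been conjectured that a variational autoencoder (VAE) rejects outliers once it fits the data manifold with a small learned variance, and that inlier data suffice to tell when this has happened. For data on real-analytic manifolds, we show that the answer is governed by the tails of the prior and the smoothness of the decoder, and we find a sharp threshold for each.

Suppose that the prior has bounded density on a compact convex set, and that the decoder is bounded and holomorphic on a fixed complex neighborhood of that set. Then near-optimal likelihood at one held-out inlier certifies, with high probability, that every point outside a thin tube around the manifold is rejected. This covers tanh, GELU and softplus networks of any width with bounded depth, layer norms and outputs. A Gaussian VAE with such a decoder qualifies once its latent code is squashed by tanh. On a compact connected manifold, given enough capacity and a floor on the variance, every near-minimizer of its training loss rejects all points at distance $\delta$, and accepts most inliers, after $\mathrm{polylog}(1/\delta)$ samples.

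Without squashing, a near-optimal Gaussian VAE can rank any prescribed outlier above almost all inliers. For algebraic manifolds and decoders bounded on a complex strip of half-width $w$, the critical prior tail is $\exp(-e^{\pi R/(2w)})$. With squashing, rejection is guaranteed for a Denjoy–Carleman class of decoders exactly when the class is quasianalytic, and the guarantee fails for ReLU.

## 1 Introduction

Let $\mu$ be a probability measure on $\mathbb R^d$ concentrated on a set of dimension $r<d$. We model it by

$$p(x)=\int \mathcal N(x\mid g(z),\gamma I)\,\Pi(dz),\qquad z\in\mathbb R^\kappa,$$

with decoder mean $g$, variance $\gamma>0$ and prior $\Pi$. A Gaussian VAE (Kingma & Welling, 2014; Rezende et al., 2014) takes $\Pi=\mathcal N(0,I)$ and a diagonal Gaussian encoder $q(z\mid x)$. Given independent samples $x_1,\dots,x_n$ from $\mu$, it minimizes

$$\mathcal L=\frac1n\sum_i\Big\{-\mathbb E_{q(z|x_i)}\log\mathcal N(x_i\mid g(z),\gamma I)+\mathrm{KL}[q(z\mid x_i)\,\|\,\Pi]\Big\}\ \ge\ -\frac1n\sum_i\log p(x_i).\tag{1}$$

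A test point is then flagged when its negative log-likelihood (NLL) is large.

Nalisnick et al. (2019) found that deep generative models often prefer foreign images to their own training data. The paper that prompted ours (Anonymous, n.d.) argues that VAEs can avoid this. It conjectures that driving $\gamma$ to zero while pruning spare latent coordinates helps isolate outliers. It recommends learning $\gamma$, taking $\kappa\ge r$, and selecting capacity from inlier likelihoods alone. Its evidence is qualitative and experimental, and its theorem concerns a different matter, the steepness of sparsity penalties.

Related theory has mostly concerned the fit to inliers. Building on Dai & Wipf (2019), Zheng et al. (2022) identified the optimal rate of the loss in $\log\gamma$ and the number of active coordinates. Lu et al. (2025) treated unions of manifolds with a modified VAE. On the negative side, Koehler et al. (2022) showed that the loss can tend to $-\infty$ while the model's support strictly contains the manifold. Zhang et al. (2021) showed that a model with good held-out likelihood can still prefer outliers, and Kamkari et al. (2024) related such failures to low-dimensional regions of small mass. Finite-sample manifold recovery is available for a different objective (Chen & Slepčev, 2026), and finite-sample identification for tanh networks (Grohs & Trödler, 2026). We know of no earlier result that converts the inlier likelihood of a nonlinear VAE into a bound at every outlier.

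Section 2 proves such a bound, with no condition on the encoder or on the number of decoder parameters. Section 3 derives a finite-sample guarantee for training and locates the two thresholds. Section 4 realizes the failures with standard activations. Our analytic tool is propagation of smallness, which is classical (Vessella, 1999; Apraiz & Escauriaza, 2013); its rate along a strip is discussed by Trefethen (2020). What is new here is its connection to the likelihood, the resulting guarantees, and the matching counterexamples. All proofs are in the supplementary file.

## 2 From Inlier Likelihood to a Tight Support

Consider the circle example of Anonymous (n.d.), with $\mu$ uniform on the unit circle. A good model has density of order $\gamma^{-1/2}$ on the circle. If the decoder also sends prior mass $m$ to the center, the density there is at least $m/(2\pi\gamma)$. The center therefore wins once $m\gg\sqrt\gamma$, at almost no cost to the inliers. A guarantee must exclude exceptional latent sets far too small to affect the average likelihood.

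We use two assumptions on the data.

**(D)** The support $X$ of $\mu$ is compact and lies in $M=f^{-1}(0)$, where $f:\mathbb R^d\to\mathbb R$ is real-analytic. For some $r\ge1$, every ball of radius $t$ has $\mu$-measure at most $C_\mu t^r$.

**(M)** $M$ is a compact connected real-analytic submanifold of dimension $r$, with $1\le r<d$, and $\mu$ has a bounded density with respect to its volume.

Assumption (M) implies (D), because a closed analytic submanifold is the zero set of an analytic function (Cartan, 1957). An *outlier* is a point off $M$. Put $\Lambda=\log(1/\gamma)$, and define the *score* and the *excess* by

$$s(x)=-\log p(x)-\tfrac d2\log(2\pi\gamma)=-\log\int e^{-|x-g(z)|^2/(2\gamma)}\,\Pi(dz),\qquad b(x)=s(x)-\tfrac r2\Lambda .$$

Under (D), every model satisfies

$$\int e^{-b}\,d\mu\le C_1,\tag{2}$$

where $C_1$ depends only on $\mu$ and $r$ (Lemma A). Bounded excess is thus the best that typical inliers can have. We say that a model *passes at level $B$* if

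$$\int e^{-b}\,d\mu\ge e^{-B}.\tag{3}$$

By Jensen's inequality, this holds whenever the mean excess is at most $B$.

For closed convex $K\subseteq\mathbb R^\kappa$, let

$$K_w=\{u+iv:\ \mathrm{dist}(u,K)<w,\ |v|<w\}\subseteq\mathbb C^\kappa .$$

Let $\mathcal G(K,w,A)$ consist of the holomorphic maps $K_w\to\mathbb C^d$ that are real at real points and bounded in norm by $A$.

This class contains ordinary smooth networks. The activations tanh, softplus, SiLU and GELU are holomorphic on $|\mathrm{Im}\,t|<1$, with derivative bounded there by some $L\ge1$. Take $m$ layers with operator norms at most $W\ge1$, and put $w=(LW)^{-m}$. When $|\mathrm{Im}\,\zeta|<w$, every preactivation has imaginary part of norm less than one. The network is therefore holomorphic and $(1/w)$-Lipschitz on this tube. If $K$ is bounded, a bound on one output determines $A$. Neither the width nor the hidden biases enter.

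**Theorem 1.** *Assume (D). Let $\Pi$ have a bounded density and be supported in a compact convex set $K$, and fix $w,A>0$. There are $c,C>0$ such that, for all $\gamma\le1/2$ and $B\ge1$, every $g\in\mathcal G(K,w,A)$ that passes at level $B$ satisfies*

$$\sup_{z\in K}\mathrm{dist}(g(z),M)\le\delta:=Ce^{-c\Lambda/B}.\tag{4}$$

*Consequently $s(x)\ge\mathrm{dist}(x,M)^2/(8\gamma)$ for every $x$ with $\mathrm{dist}(x,M)\ge2\delta$.*

*If $x'\sim\mu$ is independent of the model, then with probability at least $1-\eta$ the model passes at level $B=\max\{1,\ b(x')+\log(1/\eta)\}$.*

The bound holds at all outliers simultaneously, including low-dimensional ones and ones chosen after inspecting the model. With bounded excess, the tube has radius polynomial in $\gamma$. Outliers at a fixed distance then score at least order $1/\gamma$, whereas an inlier with bounded excess scores order $\log(1/\gamma)$.

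The tube still shrinks to $M$ whenever $B=o(\Lambda)$, so the correct leading rate of the held-out loss suffices. The enlarged supports of Koehler et al. (2022) miss this rate. Since the variational bound dominates the NLL, it can be used in place of the NLL at $x'$.

## 3 Consequences for the VAE

### 3.1 Training with a Squashed Latent Code

A *squashed VAE* is a Gaussian VAE whose decoder mean is $z\mapsto g(\tanh z)$, with tanh applied coordinatewise. The encoder and the loss (1) are unchanged. The law of $\tanh z$ has a bounded density on $Q=[-1,1]^\kappa$, so Theorem 1 applies to $g$. The next result needs no held-out data.

**Theorem 2.** *Assume (M) and $\kappa\ge r$, and fix $w,A,B_0$. There are $c,C>0$ with the following property. Let $0<\gamma_0\le c$ and $\eta\in(0,1)$, and suppose that*

$$n\ge N:=\log^{\kappa+1}(1/\gamma_0)+\log(1/\eta).$$

*With probability at least $1-\eta$, every squashed VAE with $g\in\mathcal G(Q,w,A)$, $\gamma\ge\gamma_0$ and*

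$$\mathcal L\le\tfrac{d-r}2\log\gamma_0+B_0\tag{5}$$

*has $\gamma\le C\gamma_0$. Moreover, the rule that flags $x$ when $s(x)>\gamma_0^{-1/3}$*

1. *flags every point at distance at least $\gamma_0^{\,c}$ from $M$;*
2. *flags a set of $\mu$-measure at most $C(\gamma_0^{1/5}+N/n)$.*

*If $w$ is small enough and $A,B_0$ are large enough, depending only on $M$ and $\kappa$, then on every sample (5) is attained by a one-hidden-layer tanh network in $\mathcal G(Q,w,A)$ with suitable encoder outputs. In particular, the conclusions then hold for every solution within $1$ of the infimum of (1) over this decoder class, all encoder outputs, and $\gamma\ge\gamma_0$.*

Thus resolution $\delta$ and false alarm rate $\varepsilon$ require

$$n=O\Big(\varepsilon^{-1}\big[\log^{\kappa+1}(1/(\delta\varepsilon))+\log(1/\eta)\big]\Big)$$

samples. Thresholding the distance to the nearest training point needs at least order $\delta^{-r}$ samples, since $n$ balls of radius $\delta$ have total mass at most $C_\mu n\delta^r$. Theorem 2 establishes, for squashed VAEs, the favorable regime conjectured by Anonymous (n.d.). It holds for every topology allowed by (M) and every $\kappa\ge r$.

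### 3.2 How Light Must the Prior Tails Be?

Squashing might look like a device of the proof. To see that it is not, define the tail index

$$\nu(\Pi)=\liminf_{R\to\infty}\frac1R\log\log\frac1{\Pi(|z|>R)}\in[0,\infty].$$

It is zero for the Gaussian and infinite for a prior with bounded support. A tail $\exp(-e^{\nu R})$ has index $\nu$. Below, tildes mark quantities computed with the decoder $\tilde g$.

**Theorem 3.** *Assume (D), let $\Pi$ have a bounded density, and fix $w>0$.*

*(a) Suppose that $\nu(\Pi)>\pi/(2w)$ and that $f$ is entire, for example a polynomial. There is $\alpha>1$ such that, for all $A,B,\delta>0$ and all sufficiently small $\gamma$, every $g\in\mathcal G(\mathbb R^\kappa,w,A)$ that passes at level $B$ satisfies*

$$b(x)\ge\Lambda^\alpha\quad\text{whenever }\mathrm{dist}(x,M)\ge\delta .$$

*(b) Suppose that $\nu(\Pi)<\pi/(2w)$, and fix $A$. Along some sequence $\gamma\to0$, for every $g\in\mathcal G(\mathbb R^\kappa,w,A)$ and every $|x^\circ|\le A$, there is $\tilde g\in\mathcal G(\mathbb R^\kappa,w,30A)$ with*

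$$\int\big|e^{-\tilde b}-e^{-b}\big|\,d\mu=o(1),\qquad \tilde b(x^\circ)\le-\Lambda/10.\tag{6}$$

*For the Gaussian prior this holds for all sufficiently small $\gamma$.*

In case (b), the normalized inlier likelihoods of the two models become indistinguishable. Yet by (2) and Markov's inequality, $x^\circ$ is more likely under the new model than all but an $O(\gamma^{1/10})$ fraction of the inliers. The Gaussian prior falls in case (b) for every finite $w$.

For example, with a Gaussian prior the decoder $(\cos z_1,\sin z_1)$ fits the circle with bounded excess. A modification that remains bounded on the same strip fits it equally well and prefers the center. We leave open the boundary case $\nu(\Pi)=\pi/(2w)$.

### 3.3 How Smooth Must the Decoder Be?

Return to squashed VAEs. Let $m_0=1$, and let $(m_k/k!)_{k\ge0}$ be nondecreasing and log-convex. Write $\mathcal D(A)$ for the smooth maps on $Q$ with $|\partial^\beta g|\le A^{|\beta|+1}m_{|\beta|}$ for all multi-indices $\beta$. These Denjoy–Carleman classes interpolate between analytic and merely smooth decoders.

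**Theorem 4.** *Assume (M) and $\kappa\ge r$, and consider squashed VAEs.*

*(a) Suppose that $\sum_k m_k/m_{k+1}=\infty$. For all $A,B,\delta>0$ and all sufficiently small $\gamma$, every $g\in\mathcal D(A)$ that passes at level $B$ has its range within $\delta$ of $M$.*

*(b) Suppose that $\sum_k m_k/m_{k+1}<\infty$. For every outlier $x^\circ$ there are $A,C$ and a decoder in $\mathcal D(A)$ such that, for all $\gamma\le1/2$,*

$$b(x)\le C\ \text{ for all }x\in M,\qquad b(x^\circ)\le C-r\Lambda/2 .$$

*With a suitable encoder, its loss is at most $\frac{d-r}2\log\gamma+C$ on every sample. The same failure can be produced by gating an analytic decoder with two ReLU units.*

Divergence of this series is the Denjoy–Carleman criterion for quasianalyticity. In particular, bounds on any finite number of derivatives cannot give the guarantee.

### 3.4 Practical Considerations

Bounded latent spaces and truncation have been used for other purposes (Davidson et al., 2018; Brock et al., 2019). Our results give a further reason for them. An already trained smooth VAE can be scored with its prior conditioned on a ball, and Theorem 1 then applies to that score. Theorem 1 also survives, with different constants, if each inlier is perturbed by at most $\sqrt\gamma$.

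There are important limits. Computing the excess requires knowing $r$. The constants depend on the data geometry, and our exponent $c$ is exponentially small in $\mathrm{diam}(K)/w$. We therefore claim no useful numerical bound for large image models. The false alarm bound in Theorem 2 concerns the exact NLL. Finally, our statements concern models with good loss, and do not say which of them gradient descent finds.

## 4 Explicit Failures

We give constructions in place of experiments. The first shows that Theorem 3(b) affects the training objective itself, and that it occurs with familiar activations.

**Proposition 5.** *Assume (M) and $\kappa\ge r$, and let $x^\circ$ be any outlier. There is a bounded analytic decoder $g$ for the Gaussian prior which, with a suitable encoder, has loss at most $\frac{d-r}2\log\gamma+C$ on every sample. For all small $\gamma$ there is a gate $\psi$ such that*

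$$\tilde g(z)=x^\circ+(1-\psi(z_1))^2\,(g(z)-x^\circ)\tag{7}$$

*satisfies (6), and changes that loss by $o(1)$ with the same encoder. The gate can be any of the following:*

1. *a function holomorphic and bounded by $e$ on any prescribed strip;*
2. *a combination of two ReLU units, or two GELU units, with input weight $3$ and fixed output weights;*
3. *a combination of at most $4\sqrt\Lambda+1$ logistic units with input weight $1$, whose output weights have bounded $\ell^1$ norm.*

In the last two cases the biases are $O(\sqrt\Lambda)$, and all other weights stay bounded. The second construction shows that the dependence on $B$ in Theorem 1 has the right form.

**Proposition 6.** *Assume (M) and $\kappa>r$, and consider squashed VAEs with $w$ small enough and $A$ large enough. There are $c,C>0$ such that, whenever $C\le B\le\Lambda$, some $g\in\mathcal G(Q,w,A)$ has $b(x)\le B$ for all $x\in M$, and has a point of its range at distance at least $ce^{-C\Lambda/B}$ from $M$.*

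Hence, when a spare coordinate is available, the condition $B=o(\Lambda)$ for the tube to shrink cannot be relaxed.

## References

Anonymous (n.d.). When do variational autoencoders know what they don't know? Manuscript under double-blind review.

J. Apraiz and L. Escauriaza (2013). Null-control and measurable sets. *ESAIM: COCV*, 19.

E. Bierstone and P. Milman (1988). Semianalytic and subanalytic sets. *Publ. Math. IHÉS*, 67.

E. Bierstone and P. Milman (2004). Resolution of singularities in Denjoy–Carleman classes. *Selecta Math.*, 10.

A. Brock, J. Donahue and K. Simonyan (2019). Large scale GAN training for high fidelity natural image synthesis. *ICLR*.

H. Cartan (1957). Variétés analytiques réelles et variétés analytiques complexes. *Bull. Soc. Math. France*, 85.

L. Chen and D. Slepčev (2026). Learning the projection onto the data support: Distribution learning that avoids memorization. arXiv:2611.28234.

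B. Dai and D. Wipf (2019). Diagnosing and enhancing VAE models. *ICLR*.

T. Davidson, L. Falorsi, N. De Cao, T. Kipf and J. Tomczak (2018). Hyperspherical variational auto-encoders. *UAI*.

P. Grohs and M. Trödler (2026). Full rank and stable sampling of tanh networks. arXiv:2611.25867.

L. Hörmander (1983). *The Analysis of Linear Partial Differential Operators I*. Springer.

H. Kamkari, B. Ross, J. Cresswell, A. Caterini, R. Krishnan and G. Loaiza-Ganem (2024). A geometric explanation of the likelihood OOD detection paradox. *ICML*.

D. Kingma and M. Welling (2014). Auto-encoding variational Bayes. *ICLR*.

F. Koehler, V. Mehta, C. Zhou and A. Risteski (2022). Variational autoencoders in the presence of low-dimensional data: Landscape and implicit bias. *ICLR*.

A. Kolmogorov and V. Tikhomirov (1959). ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Mat. Nauk*, 14.

Y. Lu, X. Zhu, T. He and D. Wipf (2025). Sparse autoencoders, again? *ICML*.

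E. Nalisnick, A. Matsukawa, Y. W. Teh, D. Gorur and B. Lakshminarayanan (2019). Do deep generative models know what they don't know? *ICLR*.

A. Pinkus (1999). Approximation theory of the MLP model in neural networks. *Acta Numerica*, 8.

D. Rezende, S. Mohamed and D. Wierstra (2014). Stochastic backpropagation and approximate inference in deep generative models. *ICML*.

L. N. Trefethen (2020). Quantifying the ill-conditioning of analytic continuation. *BIT*, 60.

S. Vessella (1999). A continuous dependence result in the analytic continuation problem. *Forum Math.*, 11.

W. H. Wong and X. Shen (1995). Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. *Ann. Statist.*, 23.

L. Zhang, M. Goldstein and R. Ranganath (2021). Understanding failures in out-of-distribution detection with deep generative models. *ICML*.

Y. Zheng, T. He, Y. Qiu and D. Wipf (2022). Learning manifold dimensions with conditional variational autoencoders. *NeurIPS*.

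---

# Supplementary File

The positive constants $c,C$ may change from line to line. They depend only on the quantities fixed in the statement being proved.

## S1. Likelihood and Propagation of Smallness

Under (D), for all $y\in\mathbb R^d$ and $v>0$,

$$\int e^{-|x-y|^2/(4v)}\,d\mu(x)=\int_0^\infty\mu\big(|x-y|^2\le4vt\big)e^{-t}\,dt\le C_1v^{r/2},\tag{8}$$

where $C_1=\max\{1,\,2^r\Gamma(1+r/2)C_\mu\}$.

**Lemma A.** *Every model satisfies (2). If it passes at level $B>0$, then the set*

$$E=\{z:\ \mathrm{dist}(g(z),X)^2\le4\gamma(B+\log2C_1)\}$$

*has $\Pi(E)\ge e^{-B}/(2C_1)$.*

*Proof.* For $x\in X$ we have $2|x-g(z)|^2\ge|x-g(z)|^2+\mathrm{dist}(g(z),X)^2$. Fubini's theorem and (8) give

$$\int e^{-b}\,d\mu\le C_1\int e^{-\mathrm{dist}(g(z),X)^2/(4\gamma)}\,\Pi(dz).$$

The right side is at most $C_1$, and also at most $C_1\Pi(E)+e^{-B}/2$. ∎

The next lemma is a version of the classical estimate. We prove it because Theorem 3 needs the exact rate $\pi/(2w)$.

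**Lemma B.** *Let $K$ be closed and convex, and let $F$ be holomorphic on $K_w$ with $|F|\le1$. Suppose that $|F|\le\epsilon<1$ on a closed set $E\subseteq K$ of Lebesgue measure at least $\beta\in(0,1)$. If $z\in K$ and all of $E$ lies within distance $D$ of $z$, then*

$$|F(z)|\le4\exp\left(-c\,e^{-\pi D/(2w)}\,\frac{\log(1/\epsilon)}{\log(1/\beta)+\log(2+D)}\right),\qquad c=c(\kappa,w)>0 .$$

*Proof.* Rescale so that $w=1$.

*Reduction to a line.* By polar coordinates at $z$, some ray from $z$ meets $E$ in length at least $\beta/(CD^{\kappa-1})$. Cut its initial segment of length $D$ into $\lceil8D\rceil$ equal closed pieces. One piece meets $E$ in a closed set $E'$ of length

$$\lambda\ge\frac{\beta}{C(2+D)^\kappa}.$$

Parametrize the line by arclength, with the origin in $E'$ and with $z$ at $D'\in[0,D]$. Then $E'\subseteq[-1/8,1/8]$. By convexity of $K$, the restriction of $F$ is holomorphic on $-1<\mathrm{Re}\,t<D'+1$, $|\mathrm{Im}\,t|<1$.

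*From $E'$ to a disc.* Put $T=\log(1/\epsilon)/\log(5/\lambda)$ and $k=\lfloor T\rfloor$. We claim that

$$|F(t)|\le4e^{-T}\qquad(|t|\le1/8).\tag{9}$$

This is trivial if $k=0$. Otherwise choose quantile points $t_0<\dots<t_k$ of $E'$ with $t_j-t_i\ge(j-i)\lambda/k$ for $i<j$. On $|t|\le1/8$, the Lagrange interpolant of $F$ at these points has modulus at most

$$\epsilon\sum_{j=0}^k\frac{(k/(4\lambda))^k}{j!\,(k-j)!}\le\epsilon\Big(\frac e{2\lambda}\Big)^k\le3^{-k},$$

because $\epsilon\le(\lambda/5)^k$. Hermite's remainder formula, on circles of radius tending to one, bounds the interpolation error by $\frac87(\frac27)^{k+1}\le3^{-k-1}$. Hence $|F|\le4\cdot3^{-k-1}$, which gives (9).

*Along the strip.* The function $U=\log|F/4|$ is subharmonic and nonpositive. By (9) and the three-circles theorem, for $|y|<1$,

$$U(iy)\le-\frac{T(1-|y|)}{\log8}\le-\frac T4\cos\frac{\pi y}2 .$$

The maximum principle on the rectangle $0<x<D'+1$, $|y|<1$ now yields

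$$U(x+iy)\le-\frac T4\cos\frac{\pi y}2\cdot\frac{\sinh(\pi(D'+1-x)/2)}{\sinh(\pi(D'+1)/2)} .$$

At $x=D'$, $y=0$ the right side is at most $-(T/5)e^{-\pi D/2}$. Insert the lower bound on $\lambda$ to finish. ∎

## S2. Proof of Theorem 1

The function $f$ has a bounded holomorphic extension to a complex neighborhood of the real ball $|y|\le A$. By Cauchy's estimate, $\|Dg\|\le2A/w$ on $K_{w/2}$. So for some $w'>0$ independent of $g$, the image $g(K_{w'})$ lies in that neighborhood. Thus $F=f\circ g/C$ is holomorphic and bounded by one on $K_{w'}$.

The range of $g$ is bounded, so (4) is trivial, after enlarging $C$, when $\Lambda/B$ is below any given constant. Assume that $\Lambda/B$ is large.

The set $E\subseteq K$ from Lemma A has Lebesgue measure at least $ce^{-B}$, because $\Pi$ has bounded density. Since $f$ vanishes on $X$ and is Lipschitz on bounded sets,

$$|F|\le C\sqrt{\gamma B}\le\gamma^{1/4}\quad\text{on }E .$$

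Lemma B, with $w'$ and $D=\mathrm{diam}\,K$, gives $|f(g(z))|\le Ce^{-c\Lambda/B}$ for all $z\in K$. The Łojasiewicz inequality (Bierstone & Milman, 1988) provides $k$ and $C$ with

$$\mathrm{dist}(y,M)^k\le C|f(y)|\qquad(|y|\le A).$$

This proves (4).

If $\mathrm{dist}(x,M)\ge2\delta$, then $|x-g(z)|\ge\mathrm{dist}(x,M)/2$ for all $z\in K$, which gives the bound on $s(x)$. Finally, Markov's inequality gives $e^{-b(x')}\le\eta^{-1}\int e^{-b}d\mu$ with probability at least $1-\eta$. ∎

The argument uses only (8) at $v=\gamma$ and the bound $|f|\le C\sqrt\gamma$ on the data. Both survive perturbations of size $\sqrt\gamma$, which justifies the remark in Section 3.4.

## S3. Proof of Theorem 2

**A reference model.** The exponential map of $M$ at any point is real-analytic. Since $M$ is compact and connected, it maps a ball onto $M$. After rescaling, we obtain an analytic map $g_*:\mathbb R^\kappa\to M$ that depends only on the first $r$ coordinates, such that every $x\in M$ equals $g_*(u(x))$ for some

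$$u(x)\in[-1/2,1/2]^r\times\{0\}^{\kappa-r}.$$

Use the decoder $g_*\circ\tanh$. Give the encoder mean $\mathrm{artanh}\,u(x)$, variance $\gamma$ in the first $r$ coordinates, and variance one in the others. The decoder is Lipschitz and ignores those other coordinates, so the expected squared reconstruction error is $O(\gamma)$. The KL term is at most $r\Lambda/2+C$. Hence, for $\gamma\le1/2$ and every $x\in M$, the summand in (1) is at most

$$\tfrac{d-r}2\log\gamma+C.\tag{10}$$

For small $w$, the map $g_*$ is holomorphic near the compact convex set $\overline{Q_w}$. By the Oka–Weil theorem it is a uniform limit there of polynomials, which may be taken with real coefficients.

Each such polynomial is a uniform limit on $\overline{Q_w}$ of one-hidden-layer tanh networks. Indeed, the powers $(a\cdot\zeta)^j$ span the polynomials, and each is a limit of scaled finite differences in $t$ of $\tanh(t\,a\cdot\zeta+b_j)$ at $t=0$, where $\tanh^{(j)}(b_j)\ne0$ (see Pinkus, 1999).

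A network within $\sqrt{\gamma_0}$ of $g_*$ on $\overline{Q_w}$ lies in $\mathcal G(Q,w,A)$ for large $A$, and still satisfies (10) at $\gamma=\gamma_0$. This proves attainability. Applying the rest of the theorem with $B_0+1$ covers near-minimizers.

**Two uniform bounds.** We use a covering argument of the kind standard for likelihood estimators (Wong & Shen, 1995). Let $\Pi$ now be the law of $\tanh z$, and put $\Lambda_0=\log(1/\gamma_0)$.

The class $\mathcal G(Q,w,A)$ has a $\sqrt{\gamma_0}$-net $\mathcal H$ of its own members, in the supremum norm on $Q$, with $\log|\mathcal H|\le C\Lambda_0^{\kappa+1}$ (Kolmogorov & Tikhomirov, 1959). To obtain it, cover $Q$ by a fixed number of small cubes, truncate the Taylor series on each at degree $C\Lambda_0$, and record each coefficient with $C\Lambda_0$ bits.

For $h\in\mathcal H$ and $v\in\{2\gamma_0,4\gamma_0,\dots\}\cap(0,2]$, put

$$I(x)=\int e^{-|x-h(u)|^2/(4v)}\,\Pi(du)\in(0,1],\qquad S=\{x:\ -\log I(x)>\gamma_0^{-1/4}\}.$$

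Write $\mu_n$ for the empirical measure. With probability at least $1-\eta$, for all pairs $(h,v)$,

$$\frac1n\sum_i\log I(x_i)\le\log\int I\,d\mu+\frac{CN}n,\qquad \mu(S)\le2\mu_n(S)+\frac{CN}n.\tag{11}$$

The first bound is Markov's inequality for $\prod_iI(x_i)$. The second follows from the Chernoff bound $\Pr[\mu_n(S)\le\mu(S)/2]\le e^{-n\mu(S)/8}$. In both cases we take a union bound over the pairs.

**Outliers.** Take a VAE satisfying the hypotheses. Since $\mathcal L\ge\frac d2\log(2\pi\gamma)$, condition (5) forces $\gamma<1$ when $\gamma_0$ is small. Choose $v$ with $v/2\le\gamma<v$, and choose $h$ within $\sqrt{\gamma_0}$ of $g$. The inequality $|a+a'|^2\le2|a|^2+2|a'|^2$, together with Jensen's inequality, gives

$$-\log I(x)-1\le s(x)\le-8\log I(x)+1.\tag{12}$$

By (1), (5), (11), (12) and $n\ge N$,

$$\tfrac{d-r}2\log\gamma_0+B_0\ \ge\ \tfrac d2\log\gamma+\frac1n\sum_is(x_i)\ \ge\ \tfrac d2\log\gamma-\log\int I\,d\mu-C.\tag{13}$$

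By (8), $\int I\,d\mu\le C\gamma^{r/2}$. Since $d>r$, (13) yields $\gamma\le C\gamma_0$. Since $\gamma\ge\gamma_0$, it also yields $\int I\,d\mu\ge c\gamma^{r/2}$.

The latter says that the decoder $h$ with variance $2v$ passes at a constant level. By Theorem 1, the range of $h$ lies within $C\gamma_0^{c'}$ of $M$ for some $c'\in(0,1/2]$, and hence so does the range of $g$. Choose $c<\min\{c',1/5\}$. For small $\gamma_0$, every point at distance at least $\gamma_0^c$ from $M$ then has

$$s(x)\ge\frac{\gamma_0^{2c}}{8C\gamma_0}>\gamma_0^{-1/3}.$$

**Inliers.** By (12) and the first inequality in (13), the nonnegative numbers $-\log I(x_i)$ have average at most $C\Lambda_0$. Hence $\mu_n(S)\le C\Lambda_0\gamma_0^{1/4}$, and (11) gives

$$\mu(S)\le C(\gamma_0^{1/5}+N/n).$$

Outside $S$, (12) gives $s(x)\le8\gamma_0^{-1/4}+1\le\gamma_0^{-1/3}$. ∎

## S4. Proofs of Theorem 3 and Proposition 5

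Put $a=\pi/(2w)$.

**Proof of Theorem 3(a).** Since $f$ is entire, $F=f\circ g/C$ is holomorphic and bounded by one on the full tube $|\mathrm{Im}\,\zeta|<w$. Intersect the set from Lemma A with a fixed large ball. This gives a closed set of Lebesgue measure at least $c$ on which $|F|\le C\sqrt\gamma$.

Choose $\nu'\in(a,\nu(\Pi))$ and $\xi\in(0,1)$ with $\alpha':=(1-\xi)\nu'/a>1$. Define $R$ by $e^{aR}=\Lambda^{1-\xi}$. Lemma B gives

$$\sup_{|z|\le R}|F(z)|\le4\exp\Big(-\frac{c\Lambda^\xi}{\log(2+R)}\Big)\longrightarrow0,$$

uniformly in $g$. By compactness, $|f|$ is bounded away from zero on $\{|y|\le A,\ \mathrm{dist}(y,M)\ge\delta/2\}$. So for small $\gamma$, the ball $|z|\le R$ is mapped within $\delta/2$ of $M$.

Also $\Pi(|z|>R)\le\exp(-e^{\nu'R})=\exp(-\Lambda^{\alpha'})$ for small $\gamma$. Thus, if $\mathrm{dist}(x,M)\ge\delta$,

$$e^{-s(x)}\le e^{-\delta^2/(8\gamma)}+e^{-\Lambda^{\alpha'}} .$$

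Any $\alpha\in(1,\alpha')$ therefore works. ∎

**Lemma C.** *Let $g$ and $x^\circ$ be bounded independently of $\gamma$, and let $\omega$ be a unit vector. Let $\psi:\mathbb R\to\mathbb R$ be bounded and Lipschitz, with constants independent of $\gamma$. Suppose that, as $\gamma\to0$, there are $R_0\to\infty$ and $R_1$ with*

$$|\psi|\le C\gamma\ \text{ on }(-\infty,R_0],\qquad\psi(R_1)=1,\qquad\Pi\big(|z\cdot\omega-R_1|\le\gamma^{1/4}\big)\ge\gamma^{3/8+o(1)}.$$

*Then $\tilde g(z)=x^\circ+(1-\psi(z\cdot\omega))^2(g(z)-x^\circ)$ satisfies (6) for small $\gamma$.*

*Proof.* On $\{z\cdot\omega\le R_0\}$ we have $|\tilde g-g|\le C\gamma$. Moreover

$$\big|\nabla_y\,e^{-|x-y|^2/(2\gamma)}\big|\le\gamma^{-1/2}e^{-|x-y|^2/(4\gamma)}.$$

Integrate along the segment from $g(z)$ to $\tilde g(z)$ and apply (8). This latent region contributes $O(\sqrt\gamma)$ to the integral in (6). By (8) again, its complement contributes at most $2C_1\Pi(|z|>R_0)=o(1)$.

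On the slab $|z\cdot\omega-R_1|\le\gamma^{1/4}$ we have $|\tilde g-x^\circ|\le C\sqrt\gamma$. Hence $\tilde s(x^\circ)\le(3/8+o(1))\Lambda$. Since $r\ge1$, it follows that $\tilde b(x^\circ)\le(-1/8+o(1))\Lambda$. ∎

**Proof of Theorem 3(b).** Take

$$\psi(t)=\exp\big(1-e^{-a(t-R_1)}\big).\tag{14}$$

For $|\mathrm{Im}\,t|<w$, the inner exponential has positive real part, so $|\psi|\le e$. Hence $|\tilde g|\le A+2(1+e)^2A\le30A$ on the tube. The function $\psi$ is Lipschitz on $\mathbb R$, and $\psi(R_1)=1$. Also $\psi\le e\gamma$ on $(-\infty,R_0]$, provided that

$$e^{a(R_1-R_0)}\ge\Lambda.\tag{15}$$

It remains to find the slab required by Lemma C.

For the Gaussian prior, take $\omega$ along the first coordinate, $R_0=\log\Lambda$ and $R_1=R_0+a^{-1}\log\Lambda$. The slab has mass $\gamma^{1/4}e^{-O(\log^2\Lambda)}$, which suffices.

For a general prior, choose $\nu(\Pi)<\nu_1<\nu_2<a$, and $\xi\in(0,1)$ with $\nu_1/(1-\xi)<\nu_2$. Choose finitely many unit vectors such that every $z$ has $z\cdot\omega\ge(1-\xi)|z|$ for one of them.

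There are arbitrarily large $R$ with $\Pi(|z|>R)\ge\exp(-e^{\nu_1R})$. Since $\sum j^{-2}<\infty$, for each such large $R$ there are one of these vectors $\omega$ and an integer $j\ge(1-\xi)R-1$ with

$$\Pi(j\le z\cdot\omega<j+1)\ge cj^{-2}\exp(-e^{\nu_1R})\ge\exp(-e^{\nu_2j}).$$

Define $\gamma$ by $\Lambda=e^{a(j-\sqrt j)}$, so that $e^{\nu_2j}=o(\Lambda)$. Subdividing this slab gives $R_1\in[j,j+1]$ with

$$\Pi\big(|z\cdot\omega-R_1|\le\gamma^{1/4}\big)\ge\gamma^{1/4+o(1)}.$$

The choice $R_0=\sqrt j$ satisfies (15), and Lemma C applies. ∎

**Proof of Proposition 5.** Use the reference model $g=g_*\circ\tanh$ of Section S3. The first gate is (14), with the Gaussian choices above.

For the other gates put

$$T=\tfrac12\sqrt\Lambda,\qquad R_0=\log\Lambda,\qquad R_1=R_0+T,\qquad\psi(t)=H(t-R_1)/H(0).$$

The Gaussian slab has mass $\gamma^{1/4+1/8+o(1)}$. So it suffices to find $H$ that is uniformly bounded and Lipschitz, with $H(0)\ge c$ and $|H(t)|\le C\gamma$ for $t\le-T$.

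If $\varphi$ is ReLU or GELU, take $H(t)=\varphi(3t+1)-\varphi(3t)$. This is bounded and Lipschitz, and $H(0)=\varphi(1)>0$. For $y\le0$ we have $|\varphi(y)|\le e^{-y^2/2}$. The required decay follows because $(3T-1)^2/2\ge\Lambda$ for small $\gamma$.

For the logistic function $\sigma$, put $k=\lfloor8T\rfloor$ and $\rho=e^{-1/8}$. Partial fractions in the variable $e^{-t}$ give

$$H(t):=\prod_{j=0}^k\sigma(t+j/8)=\sum_{j=0}^kc_j\,\sigma(t+j/8),\qquad c_j=\prod_{i\ne j}(1-\rho^{\,i-j})^{-1}.$$

We have $|c_j|\le\rho^{j(j+1)/2}\prod_{m\ge1}(1-\rho^m)^{-2}$. Thus $\sum_j|c_j|\le C$, and $H$ is uniformly Lipschitz. Also $H(0)\ge\prod_{j\ge0}(1+\rho^j)^{-1}>0$. Finally, $\sigma(y)\le e^y$ gives, for $t\le-T$,

$$H(t)\le\exp\Big(-\sum_{j=0}^k(T-j/8)\Big)\le e^{-4T^2}=\gamma .$$

In all cases Lemma C gives (6).

Under the reference encoder, $z_1$ has bounded mean and variance $\gamma$. It therefore exceeds $R_0$ with probability at most $e^{-c/\gamma}$, so $\mathbb E_q|\tilde g-g|^2\le C\gamma^2$. The original reconstruction error is $O(\gamma)$. By Cauchy–Schwarz it changes by $O(\gamma^{3/2})$, and the loss changes by $O(\sqrt\gamma)$. ∎

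## S5. Proofs of Theorem 4 and Proposition 6

We use the following standard facts about the class $\bigcup_A\mathcal D(A)$ (Hörmander, 1983, Section 1.3; Bierstone & Milman, 2004). It contains the analytic functions, and is closed under products and under composition with analytic maps. If $\sum m_k/m_{k+1}=\infty$, a member whose derivatives all vanish at one point is zero. If the series converges, the class contains step functions that change from one to zero on any prescribed interval.

**Proof of Theorem 4(a).** Suppose not. Then there are $\gamma_j\to0$ and $g_j\in\mathcal D(A)$ that pass at level $B$, each with a point of its range at distance more than $\delta$ from $M$. By Arzelà–Ascoli, a subsequence converges uniformly, with all derivatives, to some $g\in\mathcal D(A)$.

The sets $E_j\subseteq Q$ from Lemma A have Lebesgue measure at least $c$. So the set of points lying in infinitely many $E_j$ also has measure at least $c$, and $g$ maps it into $X$. Thus $f\circ g$ vanishes on a set of positive measure.

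At an interior density point of that set, all derivatives of $f\circ g$ vanish. Otherwise its first nonzero Taylor term would keep it nonzero in a small open cone at that point. Quasianalyticity gives $f\circ g\equiv0$. Hence $g(Q)\subseteq M$, which contradicts uniform convergence. ∎

**Proof of Theorem 4(b).** Let $\chi$ be a step function in the class, equal to one on $[-1,2/3]$ and zero on $[3/4,1]$. Put

$$g(u)=x^\circ+\chi(u_1)\,(g_*(u)-x^\circ).$$

This lies in $\mathcal D(A)$ for some $A$. The reference encoder produces $u_1>2/3$ with probability at most $e^{-c/\gamma}$. So (10) still holds at every $x\in M$, which bounds both the loss and $b(x)$.

On the other hand, $g=x^\circ$ on a set of fixed positive prior mass, so $s(x^\circ)\le C$. The same proof works with $\chi(t)=1-12(t-2/3)_++12(t-3/4)_+$. ∎

**Proof of Proposition 6.** Let $\omega$ be a normal vector to $M$ at $g_*(0)$, with positive length below both one and the reach of $M$. Put $k=\lceil\Lambda/B\rceil$ and

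$$g(u)=g_*(u)+\Big(\frac{u_\kappa}{1+2w}\Big)^k\omega .$$

The added term has norm at most one on $Q_w$, so $g\in\mathcal G(Q,w,A)$ with $A$ independent of $k$.

For $x\in M$, consider the latent points with $|u_j-u_j(x)|\le\sqrt\gamma$ for $j\le r$ and $|u_\kappa|\le\gamma^{1/(2k)}$. They have prior mass at least $c\gamma^{r/2+1/(2k)}$, and on them $|g(u)-x|\le C\sqrt\gamma$. Hence

$$b(x)\le\frac\Lambda{2k}+C\le B$$

once $B$ is large enough. The point $g(0,\dots,0,1/2)$ is at distance $|\omega|(2+4w)^{-k}\ge ce^{-C\Lambda/B}$ from $M$. ∎

**High-level picture.** Good inlier likelihood keeps the decoder within about $\sqrt\gamma$ of the manifold on a substantial latent set. Analyticity carries this accuracy outward, but the number of correct digits falls by a factor $e^{\pi/(2w)}$ per unit of latent distance. The decoder can therefore leave the manifold at radius about $(2w/\pi)\log\Lambda$. An outlier placed there can win if the prior gives that region much more than $\gamma^{r/2}$ of its mass. A Gaussian prior does so easily, whereas a bounded prior eventually gives it no mass at all.
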